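# Evasive Active Hypothesis Testing Against a Tampering Adversary

Claude

*Autonomous unpublished manuscript*

***Abstract*—A decision maker runs an adaptive sequential test among finitely many hypotheses, while an adversary tampers with its observations and watches its actions and stopping time. The test must meet a risk constraint under every attack and have expected length at most $n$ under nominal conditions. For finite alphabets and strictly positive memoryless kernels, we determine how much the adversary can force such a test to reveal, in total variation. At any fixed risk below $1/2$, the least leakage is bounded away from zero, of order $1/\log n$, of order $n^{-1/(2d)}$ for an integer $d\geq1$, or at most exponentially small. All these cases occur, and linear programs decide which one holds. In the first case with two hypotheses, the stopping time alone reveals the true hypothesis, up to an error of about twice the risk. We also find the optimal error exponent under vanishing, subexponential leakage budgets, except at critical decay rates. It is a staircase of single-letter expressions. Finally, one family of tests with vanishing leakage attains the optimal first-order delay against all stationary attacks at once.**

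***Index Terms*—Active hypothesis testing, active adversary, information leakage, reaction attack, physical layer security.**

## INTRODUCTION

A system that must remain reliable under interference has to react to it. A detector that receives doubtful measurements, for instance, keeps sensing instead of deciding. The reaction is usually visible, and whether a given interference makes the measurements doubtful may depend on the very quantity being measured. An adversary with no useful sensor of its own can therefore disturb the system and learn from the response.

Chang and Bloch [1] introduced evasive active hypothesis testing to study the information leaked by the actions of a decision maker. In the controlled sensing framework [2], [3], they bounded the ratio between the error exponent of a passive eavesdropper and that of the legitimate test. They left two issues open. Their eavesdropper is assumed unable to interpret the action sequence, and their conclusion poses the problem of an adversary that tampers with signals.

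This paper addresses both issues for memoryless models with finite alphabets and strictly positive kernels. Our adversary knows the model and the test, sees every action, and chooses the state of the observation channel. We ask whether the feedback can be kept nearly independent of the hypothesis under every attack, and at what cost. We obtain three results.

1. We classify all such models by the least leakage achievable at a fixed risk and a nominal expected length $n$. The leakage stays bounded away from zero, or decays as $1/\log n$, as $n^{-1/(2d)}$, or at least exponentially. In some models, reliable testing is easy and yet every reliable test can be made to disclose the hypothesis.
2. We determine the optimal error exponent under vanishing, subexponential leakage budgets, away from the critical rates $n^{-1/2},n^{-1/4},n^{-1/6},\ldots$ and $1/\log n$. The exponent is constant between these rates and can jump at each of them.
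3. We construct tests with vanishing leakage whose delay is first-order optimal for every stationary attack, without knowledge of that attack.

Earlier work falls into two groups. The first concerns passive adversaries. Evasive policies are designed numerically in [4], which also lists active eavesdroppers as an open direction. An achievable region for joint sensing and communication against an eavesdropper who knows all kernels is given in [5]. The second group concerns testing under tampering, with a fixed length [6], [7], sequentially [8], [9], or with corrupted commands [10]. There the adversary aims to cause errors, and the hypothesis need not be hidden. Adapting to an active adversary while protecting a message is studied in [11].

What distinguishes our problem is that robustness and secrecy conflict: the first requires a reaction to tampering, and the second limits it. The threat is known in cryptography as a reaction attack [12]. Our tools also have precedents. Chains of indistinguishable scenarios are standard in distributed computing [13]. Our recursions on supports are modeled on those for continuous Petri nets [14] and vector addition systems [15]. Randomized thresholds that protect a decision to abort appear in differential privacy [16]. To our knowledge, the classification and the exponents are new.

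Section I fixes notation. Section II presents the model, the results, and examples. Section III proves the theorems, and Section IV concludes. The lemmas are proved in the appendices.

## I. Notation

We write $u^k=(u_1,\ldots,u_k)$, and $\mathcal P(\mathcal S)$ for the set of distributions on $\mathcal S$. Relative entropy is $D(\cdot\|\cdot)$, total variation distance is $\mathbb V(\cdot,\cdot)\in[0,1]$, and logarithms are natural. The norm $\|\cdot\|$ and the distance $\operatorname{dist}$ are those of $\ell_1$.

For a finite set $\mathcal I$ and $G\subseteq\mathcal I$, the space $\mathbb R^G$ consists of the vectors in $\mathbb R^{\mathcal I}$ that vanish off $G$, and $x(G^c)$ is the sum of the entries of $x$ off $G$. The support of a set of vectors is the union of their supports.

The letter $c$ denotes a positive constant that may change between occurrences. It depends only on the model and, where they appear, on the index $d$ and the allocation $\lambda$.

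We use two classical facts.

- *Stiemke's lemma* [17]. A subspace meets the nonnegative orthant only at $0$ if and only if it is orthogonal to some strictly positive vector.
- *Hoffman's bound* [18]. For each matrix $A$ there is a constant $c_A$ such that $\operatorname{dist}(x,\{z:Az\leq b\})\leq c_A\|(Ax-b)^+\|$ for all $x$ and all $b$ for which the set is nonempty.

## II. Model and Results

The unknown hypothesis is $\theta\in\Theta\triangleq\{0,\ldots,M-1\}$, with $M\geq2$. As in [1], the decision maker consists of a controller, Alice, and a sensor, Bob, who communicate privately. The adversary is Eve.

At time $k$, Alice chooses a public action $u_k\in\mathcal U$. Eve then chooses a state $s_k\in\mathcal S$, which Alice and Bob do not see. Bob observes $y_k\in\mathcal Y$, drawn from $p_\theta^{u_k,s_k}$ conditionally independently of the past. Throughout, the alphabets are finite and every $p_\theta^{u,s}(y)$ is at least some $p_{\min}>0$.

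A test $\Gamma=(\phi,\tau,\delta)$ consists of a control policy, a stopping time, and a decision $\delta\in\Theta$. All three are arbitrary and may use private randomness. A strategy $\sigma$ of Eve is a sequence of kernels $\sigma(s_k|u^k,s^{k-1})$. It may depend on the model and on $\Gamma$, but not on $\theta$. The resulting law is $\mathbb P_\theta^\sigma$.

Let $\mathcal I\triangleq\mathcal U\times\mathcal S$ and $\mathcal X\triangleq\mathcal P(\mathcal S)^{\mathcal U}\subset\mathbb R^{\mathcal I}$. A point $x\in\mathcal X$ defines the *stationary attack* that draws each $s_k$ afresh from $x(u_k,\cdot)$. A fixed $x^0\in\mathcal X$ describes nominal conditions. Typically it puts all its mass on an idle state.

We call $\Gamma$ an $(n,R)$-test if

$$\mathbb P_\theta^\sigma\{\tau<\infty,\ \delta\neq\theta\}\leq R\quad\text{for all }\theta,\sigma,\tag{1}$$

$$\mathbb E_\theta^{x^0}[\tau]\leq n\quad\text{for all }\theta.\tag{2}$$

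Eve's view is $V=(u^\tau,s^\tau)$, which is an infinite sequence if $\tau=\infty$. The *leakage* of the test is

$$\Lambda(\Gamma)\triangleq\sup_\sigma\max_{i,j}\mathbb V\big(\mathbb P_i^\sigma\{V\in\cdot\},\mathbb P_j^\sigma\{V\in\cdot\}\big).\tag{3}$$

Let $\Lambda^*(n,R)$ be the infimum of the leakage over $(n,R)$-tests, with value $1$ if there are none. Let $R^*(n,\epsilon)$ be the infimum of the risks $R$ for which some $(n,R)$-test has leakage at most $\epsilon$.

*Remark 1:* The leakage (3) isolates the contribution of feedback. Suppose Eve also has measurements of her own, conditionally independent of Bob's as in [1]. Draw all her potential measurements in advance and condition on them, which leaves a strategy of the form above. Her whole view is then within $\Lambda(\Gamma)$ of the view she would have if Bob's observations were always generated under hypothesis $0$.

*Remark 2:* As in [1], a test that stops must name a hypothesis. Under attack it may continue indefinitely, and Eve sees that it continues. Systems that can give up without any observable consequence are outside the model.

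### A. Indistinguishable Attacks

Define linear maps $W_\theta$ and their null spaces by

$$(W_\theta x)_u\triangleq\sum_s x(u,s)\,p_\theta^{u,s},\qquad K_\theta\triangleq\ker W_\theta .$$

Under hypothesis $\theta$ and a stationary attack $x$, the law of everything Alice and Bob see depends only on $W_\theta x$. The *ambiguous* attacks are

$$\mathcal B\triangleq\bigcup_{i\neq j}\mathcal B_{ij},\qquad\mathcal B_{ij}\triangleq\{x\in\mathcal X:W_ix\in W_j\mathcal X\}.$$

Without a leakage constraint, $(n,R)$-tests with a given $R\in(0,1/2)$ exist for large $n$ exactly when $x^0\notin\mathcal B$ (see Remark 3).

Two attacks $x,x'\in\mathcal X$ are *linked* if $x-x'\in K_\theta$ for some $\theta$. A *chain* of length $m$ is a sequence of $m$ consecutive links, for which the hypotheses may differ. Let $\mathcal C$ be the set of attacks joined to $x^0$ by a finite chain, and let $\mathcal Q_*$ be its closure.

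Chains matter for the following reason. Under one hypothesis, Alice cannot react differently to two linked attacks. If the leakage is small, she must then treat them almost alike under every hypothesis, even those under which she can tell them apart.

For $G\subseteq\mathcal I$, let $K(G)\triangleq\sum_\theta(K_\theta\cap\mathbb R^G)$. Starting from $G_0\triangleq\mathcal I$, define

$$\mathcal Q_d\triangleq\mathcal X\cap\big(x^0+K(G_{d-1})\big),\qquad G_d\triangleq\operatorname{supp}\mathcal Q_d,\qquad d\geq1.\tag{4}$$

The sets $G_d$ decrease, so the recursion becomes constant within $|\mathcal I|+1$ steps. Call its limits $\mathcal Q_\infty$ and $G_\infty$. Lemma 1 below shows that $\mathcal Q_*$ is a polytope and that

$$\mathcal C\subseteq\mathcal Q_*\subseteq\mathcal Q_\infty\subseteq\cdots\subseteq\mathcal Q_2\subseteq\mathcal Q_1 .$$

### B. Least Leakage and Optimal Error Exponent

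*Theorem 1:* Fix $R\in(0,1/2)$. Exactly one of the following cases holds, with asymptotics as $n\to\infty$.

(a) If $\mathcal C\cap\mathcal B\neq\emptyset$, then $\Lambda^*(n,R)\geq(1-2R)/(M-1)$ for every $n$.

(b) If $\mathcal C\cap\mathcal B=\emptyset$ and $\mathcal Q_\infty\cap\mathcal B\neq\emptyset$, then $\Lambda^*(n,R)\asymp1/\log n$.

(c) If $\mathcal Q_d\cap\mathcal B\neq\emptyset$ and $\mathcal Q_{d+1}\cap\mathcal B=\emptyset$ for some $d\geq1$, then $\Lambda^*(n,R)\asymp n^{-1/(2d)}$.

(d) If $\mathcal Q_1\cap\mathcal B=\emptyset$, then $\Lambda^*(n,R)\leq e^{-\Omega(n)}$.

Here $\asymp$ means equality up to constant factors. In case (a), for every $(n,R)$-test and every $\xi>0$, Eve has a strategy and a function $\bar\theta(\tau)\in\Theta$ such that $\mathbb P_\theta^\sigma\{\bar\theta=\theta\}\leq2R+\xi$ for all $\theta$.

Thus, in case (a), Eve can name a false hypothesis. For $M=2$ she learns $\theta$, and making the test more reliable only improves her guarantee.

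For a compact set $\mathcal Q\subseteq\mathcal X$ and $\lambda\in\mathcal P(\mathcal U)$, define

$$\Delta_{ij}^u(\mathcal Q)\triangleq\min_{x\in\mathcal Q,\,x'\in\mathcal X}D\big((W_ix)_u\|(W_jx')_u\big),$$

$$E_\lambda(\mathcal Q)\triangleq\min_{i\neq j}\sum_u\lambda(u)\Delta_{ij}^u(\mathcal Q),\qquad E(\mathcal Q)\triangleq\max_\lambda E_\lambda(\mathcal Q).\tag{5}$$

Each $K(G)$ is a direct sum over actions, so each polytope above is a product over actions. For these polytopes and $\lambda$ of full support, $E_\lambda(\mathcal Q)>0$ if and only if $\mathcal Q\cap\mathcal B=\emptyset$.

*Theorem 2:* Let $(\epsilon_n)$ be positive and satisfy one of the rows below, where $a_n\ll b_n$ means $a_n/b_n\to0$. Then

$$\lim_{n\to\infty}-\frac1n\log R^*(n,\epsilon_n)=E(\mathcal Q).$$

| Leakage budget | $\mathcal Q$ |
|---|---|
| $1/\log n\ll\epsilon_n\ll1$ | $\mathcal Q_*$ |
| $\epsilon_n=n^{-o(1)}$ and $\epsilon_n\ll1/\log n$ | $\mathcal Q_\infty$ |
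| $n^{-1/(2d)}\ll\epsilon_n\ll n^{-1/(2d+2)}$ for some $d\geq1$ | $\mathcal Q_{d+1}$ |
| $\epsilon_n=e^{-o(n)}$ and $\epsilon_n\ll n^{-1/2}$ | $\mathcal Q_1$ |

Even under nominal conditions, Alice must therefore sense for as long as the worst attack in $\mathcal Q$ would require.

The last result needs no nominal attack. Write $\mathcal Q_*(x)$ for the polytope obtained with $x$ in place of $x^0$, and let $E_x\triangleq E(\mathcal Q_*(x))$.

*Theorem 3:* There is a family of tests $(\Gamma_R)$ satisfying (1), with $\Lambda(\Gamma_R)\to0$ as $R\to0$, such that for every $x\in\mathcal X$

$$\lim_{R\to0}\frac{\max_\theta\mathbb E_\theta^x[\tau]}{|\log R|}=\frac1{E_x},$$

where $1/0=\infty$. No family satisfying (1) with vanishing leakage has a smaller limit inferior at any $x$.

### C. Examples

*Detection with hard decisions.* Take one action, $M=2$, and $\mathcal S=\{-1,0,1\}$, with nominal state $0$. Eve injects a signal of amplitude $a>0$, and Bob observes

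$$y=1\{\theta+as+w>1/2\},\qquad w\sim\mathcal N(0,1/4).$$

Let $\pi_\theta(s)$ be the probability that $y=1$. The ratio $(\pi_\theta(1)-\pi_\theta(0))/(\pi_\theta(0)-\pi_\theta(-1))$ exceeds $1$ for $\theta=0$ and is below $1$ for $\theta=1$. Hence $K_0$ and $K_1$ are distinct lines, each spanned by a vector with signs $(+,-,+)$. By Lemma 1, $\mathcal C$ contains every attack except the constant ones $s=\pm1$. All the polytopes therefore equal $\mathcal X$.

If $a<1/2$, then $\mathcal B$ is empty, and a test of fixed length is reliable and leaks nothing. If $a=1/2$, then $\mathcal B$ consists of the two constant attacks $s=\pm1$, which is case (b). If $a>1/2$, case (a) holds, although $x^0\notin\mathcal B$ for all $a<1$. Secrecy halves the interference amplitude that can be tolerated.

| $a$ | Exponent achievable without secrecy, $E(\{x^0\})$ | Exponent in Theorem 2 | $\Lambda^*(n,R)$ for large $n$ |
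|---|---|---|---|
| $0.25$ | $0.61$ | $0.31$ | $0$ |
| $0.50$ | $0.26$ | $0$ | $\asymp1/\log n$ |
| $0.75$ | $0.06$ | $0$ | $\geq1-2R$ |

*Every $d$ occurs.* Take one action, $M=2$, and $\mathcal S=\{o,\alpha_0,\ldots,\alpha_d,\beta_1,\ldots,\beta_d\}$, with nominal state $o$. We identify states with unit vectors. Let $p_0^{\alpha_d}=p_1^{\alpha_d}$. Apart from this coincidence, let the distributions $p_\theta^o$ and $p_\theta^{\alpha_l}$ be $2d+3$ linearly independent positive vectors. Put

$$p_0^{\beta_l}=\tfrac12\big(p_0^{\alpha_{l-1}}+p_0^{o}\big),\qquad p_1^{\beta_l}=\tfrac12\big(p_1^{\alpha_{l-1}}+p_1^{\alpha_l}\big).$$

Then $\mathcal B=\{\alpha_d\}$. Let $H_l=\{o,\alpha_l,\ldots,\alpha_d,\beta_{l+1},\ldots,\beta_d\}$. The space $K(H_l)$ is spanned by $2\beta_k-\alpha_{k-1}-o$ and $2\beta_k-\alpha_{k-1}-\alpha_k$ for $k>l$. For $l<d$, all its vectors satisfy $2v(\alpha_l)+v(\beta_{l+1})=0$, and it contains $s-o$ for every $s\in H_{l+1}$. By induction, $\mathcal Q_l=\mathcal P(H_l)$ for $l\leq d$, and $\mathcal Q_{d+1}=\{o\}$. The least leakage has order $n^{-1/(2d)}$, and the exponent jumps at that rate.

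*A jump at $1/\log n$.* Take $\mathcal S=\{o,\alpha,\beta\}$ with $p_0^\alpha=p_1^\alpha=p_1^\beta$ and $p_0^\beta=(p_0^o+p_0^\alpha)/2$, where $p_0^o,p_1^o,p_0^\alpha$ are linearly independent. No link leaves $o$, while $K_0+K_1$ contains every zero-sum vector. Hence $\mathcal Q_*=\{o\}$ and $\mathcal Q_\infty=\mathcal X$, so that $E(\mathcal Q_*)>0=E(\mathcal Q_\infty)$.

## III. Proofs of Main Results

### A. Proof of Theorem 1 (Lower Bounds)

Call $G\subseteq\mathcal I$ *sealed* if, for every $\theta$, each $v\in K_\theta$ that is nonnegative off $G$ vanishes off $G$. Apply Stiemke's lemma to the projection of $K_\theta$ on the coordinates off $G$. It shows that $G$ is sealed if and only if, for every $\theta$, there is a vector

$$\varphi_{G,\theta}\in K_\theta^\perp,\qquad\varphi_{G,\theta}=0\text{ on }G,\qquad\varphi_{G,\theta}>0\text{ off }G.\tag{6}$$

Adding such vectors shows that intersections of sealed sets are sealed. The set $\mathcal I$ is sealed, so each $x\in\mathcal X$ has a *hull*, the smallest sealed set containing its support. Let $F$ be the hull of $x^0$. The next two lemmas are proved in Appendix A.

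*Lemma 1:* We have $\mathcal Q_*=\mathcal X\cap(x^0+K(F))\subseteq\mathcal Q_\infty$. A point $x\in\mathcal Q_*$ lies in $\mathcal C$ if and only if $x(G^c)>0$ for every sealed $G\subsetneq F$.

*Lemma 2:* Let $0<\eta\leq1/2$ and $x\in\mathcal Q_d$. There are $a,b\in\mathcal X$ with $\|a-x^0\|+\|b-x\|\leq c\eta$ that are joined by a chain of length at most $c\eta^{-1/d}$. If $x\in\mathcal Q_\infty$, the same holds with length at most $c\log(1/\eta)$.

If $x\in\mathcal B_{ij}$, then (1) implies

$$\mathbb P_i^x\{\tau<\infty\}\leq2R.\tag{7}$$

Indeed, stopping with $\delta\neq i$ has probability at most $R$. So does stopping with $\delta=i$, because the same law of observations arises under hypothesis $j$ with another attack.

*Case (a).* Take a chain $z_0,\ldots,z_m$ with $z_0\in\mathcal B_{ij}$, $z_m=x^0$, and $z_l-z_{l-1}\in K_{\theta_l}$. Put $\theta_0=i$. We may assume $m\geq1$, since otherwise (7) shows that no test exists.

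Eve moves along the chain at times $0=t_0<t_1<\cdots<t_m$. Let $\sigma_l$ be the strategy that plays $z_k$ during $(t_k,t_{k+1}]$ for each $k<l$, and plays $z_l$ after $t_l$. Given $t_1,\ldots,t_l$, choose $t_{l+1}$ so large that

$$\mathbb P_\theta^{\sigma_l}\{t_{l+1}<\tau<\infty\}\leq\xi/m\quad\text{for all }\theta.\tag{8}$$

Eve uses $\sigma_m$. Under each hypothesis, the law of Alice's actions, observations, and randomness then has density at most $p_{\min}^{-t_m}$ with respect to its nominal law. Hence $\tau<\infty$ almost surely.

Let $J_0=[0,t_1]$, let $J_l=(t_l,t_{l+1}]$ for $0<l<m$, and let $J_m=(t_m,\infty)$. Eve announces $\bar\theta=\theta_l$ when $\tau\in J_l$.

The strategies $\sigma_m$ and $\sigma_l$ agree until the end of $J_l$. For $l\geq1$, the strategies $\sigma_l$ and $\sigma_{l-1}$ give Bob the same kernels under hypothesis $\theta_l$. Therefore (8) gives

$$\mathbb P_{\theta_l}^{\sigma_m}\{\tau\in J_l\}=\mathbb P_{\theta_l}^{\sigma_{l-1}}\{\tau\in J_l\}\leq\xi/m .$$

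By (7), $\mathbb P_i^{\sigma_m}\{\tau\in J_0\}\leq2R$. So the probability that $\bar\theta=\theta$ is at most $2R+\xi$ for $\theta=i$, and at most $\xi$ otherwise.

Some $h\neq i$ is announced with probability at least $(1-2R-\xi)/(M-1)$ under $i$. It is announced with probability at most $\xi$ under $h$. Letting $\xi\to0$ proves (a).

*Cases (b) and (c).* Let $H$ be an event determined by the actions and stopping decisions up to time $N$. If $a$ and $b$ are joined by a chain of length $m$, then for all hypotheses $h,i$ and all $x\in\mathcal X$,

$$\big|\mathbb P_h^{x^0}(H)-\mathbb P_i^x(H)\big|\leq(m+1)\Lambda(\Gamma)+c\sqrt N\big(\|a-x^0\|+\|b-x\|\big).\tag{9}$$

To see this, note that crossing a link under its own hypothesis leaves the probability of $H$ unchanged. Changing the hypothesis at a fixed attack changes it by at most $\Lambda(\Gamma)$, and at most $m+1$ such changes are needed. Finally, replacing an attack $z$ by $z'$ costs a relative entropy of at most $\|z-z'\|^2/p_{\min}$ per step. The chain rule and Pinsker's inequality give the last term.

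Let $x$ lie in $\mathcal Q_d\cap\mathcal B_{ij}$ or in $\mathcal Q_\infty\cap\mathcal B_{ij}$. Put $\kappa=(1-2R)/3$, $N=\lceil n/\kappa\rceil$, and $H=\{\tau\leq N\}$. Then $\mathbb P_i^{x^0}(H)\geq1-\kappa$ by Markov's inequality, and $\mathbb P_i^x(H)\leq2R$ by (7).

Apply Lemma 2 with $\eta$ a constant multiple of $N^{-1/2}$, small enough that the last term of (9) is at most $\kappa$. We obtain $(m+1)\Lambda(\Gamma)\geq\kappa$, where $m=O(n^{1/(2d)})$ or $m=O(\log n)$, respectively. ∎

### B. Proof of Theorem 1 (Upper Bounds)

Our tests operate in blocks. Fix $\lambda\in\mathcal P(\mathcal U)$ of full support. A block of length $N$ plays each action $u$ exactly $N_u$ times in a fixed order, where $|N_u-N\lambda(u)|\leq1$.

A *screen* is a family of events $(A_h)_{h\in\Theta}$ determined by the observations of one block and by fresh private randomness. The screen *accepts* if some $A_h$ occurs. It has parameters $(\nu_N,b_N,e_N)$ if:

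- $\mathbb P_h^{x^0}(A_h)\geq1-\nu_N$ for all $h$;
- $|\mathbb P_i(A_i)-\mathbb P_j(A_j)|\leq b_N$ for all $i,j$ and every fixed state sequence;
- $\mathbb P_\theta(A_h)\leq e_N$ for all $h\neq\theta$ and every fixed state sequence.

Run blocks of lengths $n_1,n_2,\ldots$, stop at the first acceptance, and declare the smallest $h$ for which $A_h$ occurs. This test satisfies

$$R\leq M\sum_le_{n_l},\qquad\Lambda\leq\sum_l(b_{n_l}+Me_{n_l}),\qquad\mathbb E_\theta^{x^0}[\tau]\leq\sum_ln_l\prod_{k<l}\nu_{n_k}.\tag{10}$$

Every strategy of Eve is a mixture of deterministic ones, so it suffices to check the first two bounds for those. Given the earlier public outcomes, a deterministic strategy fixes the states of the next block. The first bound is then a union bound. The acceptance probabilities under two hypotheses differ by at most $b_N+Me_N$, and coupling the outcomes block by block gives the second. The third follows from the independence of the blocks under $x^0$.

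We need two screens, constructed in Appendices B and C.

*Lemma 3:* Fix $d\geq0$ and $\gamma\in(0,1)$. For all large $N$ there is a screen with

$$\nu_N\leq\gamma/4,\qquad e_N\leq e^{-N(E_\lambda(\mathcal Q_{d+1})-\gamma)},$$

and with $b_N=O(N^{-1/(2d)})$ if $d\geq1$, or $b_N\leq e^{-\Omega(N)}$ if $d=0$. The implied constants may depend on $\gamma$.

*Lemma 4:* For all large $N$ there is a screen with

$$\nu_N\leq e^{-\Omega(N^{0.1})},\qquad b_N=O(1/\log N),\qquad e_N\leq e^{-N(E_\lambda(\mathcal Q_*)-o(1))}.$$

If $\mathcal C\cap\mathcal B=\emptyset$, it also satisfies $e_N\leq e^{-\Omega(N^{0.1})}$.

In case (c), and in case (d) with $d=0$, we have $E_\lambda(\mathcal Q_{d+1})>0$. Use Lemma 3 with $\gamma<E_\lambda(\mathcal Q_{d+1})$, and take $n_1=\lfloor n/(1+\gamma)\rfloor$ and $n_{l+1}=2n_l$. By (10), the nominal delay is at most $n_1/(1-\gamma/2)\leq n$. The risk is exponentially small, and the leakage has the stated order.

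In case (b), use Lemma 4 with $n_1=\lfloor n\rfloor-1$ and $n_{l+1}=n_l^2$. The nominal delay is at most $n_1+\sum_ln_l^2\nu_{n_l}=n_1+o(1)$, and the risk vanishes. Since $\sum_l1/\log n_l=2/\log n_1$, the leakage is $O(1/\log n)$. ∎

### C. Proof of Theorem 2

*Achievability.* There is nothing to prove if $E(\mathcal Q)=0$. Otherwise, choose $\lambda$ of full support with $E_\lambda(\mathcal Q)$ close to $E(\mathcal Q)$, and use the tests just constructed. Lemma 4 handles $\mathcal Q_*$. Lemma 3 with small $\gamma$ handles each $\mathcal Q_{d+1}$, $d\geq0$, and hence also $\mathcal Q_\infty$. In every row the leakage is eventually below $\epsilon_n$, and (10) gives an exponent arbitrarily close to $E(\mathcal Q)$.

*Converse.* Consider $(n,R_n)$-tests with leakage at most $\epsilon_n$. Fix $\gamma>0$ and let $N=\lfloor(1+\gamma)n\rfloor$. Write $\mathcal Q'=\mathcal C$ in the first row of the table, and $\mathcal Q'=\mathcal Q$ in the others. For each fixed $x\in\mathcal Q'$ and each $i$,

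$$\mathbb P_i^x(H)=\mathbb P_0^{x^0}(H)+o(1),\tag{11}$$

uniformly over the events $H$ allowed in (9). This follows from (9) with the following chains.

- For $\mathcal C$, use a fixed chain from $x^0$ to $x$. Only $\epsilon_n\to0$ is needed.
- For $\mathcal Q_\infty$, use Lemma 2 with $\eta=1/n$.
- For $\mathcal Q_d$, we have $\epsilon_nn^{1/(2d)}\to0$. Use Lemma 2 with $\eta\sqrt n\to0$ so slowly that $\epsilon_n\eta^{-1/d}\to0$.

The set $\mathcal Q$ is a product over actions, and $\mathcal Q'$ is dense in it. For each $i\neq j$ we can therefore choose $x_{ij}\in\mathcal Q'$ and $x'_{ij}\in\mathcal X$ with

$$D_{ij}^u\triangleq D\big((W_ix_{ij})_u\|(W_jx'_{ij})_u\big)\leq\Delta_{ij}^u(\mathcal Q)+\gamma\quad\text{for all }u .$$

Apply (5) to the type of $u^\tau$. It shows that $\{\tau\leq N\}$ is covered by the events

$$H_{ij}\triangleq\Big\{\tau\leq N,\ \sum_{k\leq\tau}D_{ij}^{u_k}\leq N(E(\mathcal Q)+\gamma)\Big\}.$$

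By Markov's inequality, some $H_{ij}$ has probability at least $\kappa\triangleq\gamma/((1+\gamma)M^2)$ under $\mathbb P_0^{x^0}$. By (11), it has probability at least $\kappa-o(1)$ under $\mathbb P_i^{x_{ij}}$.

Under the latter law, consider the log-likelihood ratio of Alice's record against $\mathbb P_j^{x'_{ij}}$. After subtracting $\sum_kD_{ij}^{u_k}$, it is a martingale with bounded increments. By Doob's inequality, this martingale stays below $\gamma N$ up to time $\min(\tau,N)$ with probability $1-o(1)$. Intersect that event with $H_{ij}\cap\{\delta=i\}$ and change measure to obtain

$$R_n\geq\mathbb P_j^{x'_{ij}}\{\tau<\infty,\delta=i\}\geq(\kappa-R_n-o(1))\,e^{-N(E(\mathcal Q)+2\gamma)}.$$

Thus $\limsup_n-\frac1n\log R_n\leq(1+\gamma)(E(\mathcal Q)+2\gamma)$. Let $\gamma\to0$. ∎

### D. Proof of Theorem 3

Put $L=|\log R|$. Suppose that a family with vanishing leakage has $\max_\theta\mathbb E_\theta^x[\tau]\leq tL$ along a subsequence, where $t>0$. The preceding converse, with $x^0=x$ and $n=tL$, gives $1/t\leq E_x$. This proves the lower bound.

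For achievability, fix $\gamma\in(0,1)$. Let $\mathcal X_\gamma$ be the set of attacks $x$ with $E_x\geq\gamma$ whose nonzero entries are all at least $\gamma$. The following lemma is proved in Appendix C.

*Lemma 5:* There is $\rho'>0$ such that each $z\in\mathcal X_\gamma$ has a *pilot* screen and a *main* screen, for all large $N$, with the following properties. Both satisfy $b_N=O(1/\log N)$ and $e_N\leq e^{-NE_z/(1+\gamma)}$. Moreover, under a stationary attack $x\in\mathcal X_\gamma$:

1. either the pilot screen rejects with high probability, or the main screen accepts with high probability, the alternative depending only on $x$ and $z$;
2. if $x$ and $z$ have the same support and $\|x-z\|\leq\rho'$, both accept with high probability.

Here high probability means $1-e^{-\Omega(N^{0.1})}$, uniformly in $x$ and $\theta$.

Partition $\mathcal X_\gamma$ into finitely many cells of diameter at most $\rho'$. Do so in such a way that, within a cell, the support is constant and $E_x$ varies by a factor of at most $1+\gamma$. Choose one representative from each cell, and list the representatives in order of decreasing $E_z$.

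The test runs in rounds, with $L_1=L$ and $L_{l+1}=L_l^2$. In round $l$, Alice goes through the list. For each $z$, she runs a pilot block of length $\lceil\sqrt{L_l}\rceil$. If it accepts, she runs a main block of length $\lceil(1+\gamma)^2L_l/E_z\rceil$. She stops and decides when a main block accepts.

The argument for (10) applies, since the choice of each block depends only on earlier public outcomes. The leakage is $O(\sum_l1/\log L_l)=O(1/\log L)$. The risk is $O(\sum_le^{-(1+\gamma)L_l})$, which is below $R$ for large $L$.

Let $x\in\mathcal X_\gamma$. By Lemma 5, except with probability $e^{-\Omega(L_l^{0.05})}$, round $l$ ends the test at its first main block. That block belongs to the representative of $x$ or to an earlier one. Round $l$ always has length $O(L_l)$, so

$$\mathbb E_\theta^x[\tau]\leq(1+\gamma)^3L/E_x+O(\sqrt L)$$

uniformly on $\mathcal X_\gamma$.

For all $L$ beyond a threshold depending on $\gamma$, the test therefore satisfies (1), has leakage at most $\gamma$, and has delay at most $(1+\gamma)^4L/E_x$ on $\mathcal X_\gamma$. Let $\gamma\to0$ slowly enough that $L$ stays beyond this threshold. Every $x$ with $E_x>0$ eventually lies in $\mathcal X_\gamma$. When $E_x=0$, the lower bound already gives the limit. ∎

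## IV. Conclusion

For finite, strictly positive, memoryless models, the leakage that tampering can force is governed by chains of attacks, each link of which is invisible under one hypothesis. A finite chain from nominal to ambiguous conditions rules out vanishing leakage. Otherwise, the least leakage is set by how fast such chains lengthen as their endpoints approach those conditions. The same geometry determines the optimal error exponent.

We have not determined the leading constants in Theorem 1, the exponent at the critical budgets, or the cost of exactly zero leakage. Kernels with memory, such as the Markov kernels of [1], also remain open in this setting.

## Appendix A
## Proofs of Lemmas 1 and 2

We first prove a transport bound. Suppose that $x,x'\in\mathcal X$, that $x'-x\in K(G)$, and that both points have entries at least $t>0$ on $G$. Then they are joined by a chain of length at most

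$$c\,(1+\|x'-x\|/t).\tag{12}$$

Fix linear maps $P_\theta:K(G)\to K_\theta\cap\mathbb R^G$ whose sum is the identity. Let $v=(x'-x)/m$, where $m$ is the least positive integer for which $\sum_\theta\|P_\theta v\|\leq t$. For $0\leq l<m$, pass from $x+lv$ to $x+(l+1)v$ by adding $P_0v,\ldots,P_{M-1}v$ in turn.

All intermediate points are nonnegative, because $x+lv\geq t$ on $G$. They lie in $\mathcal X$, because a vector in $K_\theta$ sums to zero over $s$ for each $u$. The chain has length $Mm$, which proves (12).

*Proof of Lemma 1:* Let $G$ be sealed, let $x$ be supported in $G$, and let $x'$ be linked to $x$. Then $x'-x$ is nonnegative off $G$, so $x'$ is supported in $G$. The hull is therefore constant along chains. It follows that every point of $\mathcal C$ has hull $F$ and lies in $\mathcal A\triangleq\mathcal X\cap(x^0+K(F))$.

Next, every $x\in\mathcal X$ is joined to a point whose support is the hull of $x$. Indeed, if $\operatorname{supp}x$ is not sealed, some $v\in K_\theta$ is nonnegative and nonzero off $\operatorname{supp}x$. For small $t>0$, the point $x+tv$ is linked to $x$ and has larger support. Repeat until the support is sealed.

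Now let $x\in\mathcal A$ have hull $F$. Both $x$ and $x^0$ are joined to points of $\mathcal A$ with support $F$, and (12) joins those two points. Thus $\mathcal C$ is exactly the set of points of $\mathcal A$ with hull $F$, which is the stated criterion. The points of $\mathcal A$ with support $F$ exist and, by convexity, are dense in $\mathcal A$. Hence $\mathcal Q_*=\mathcal A$.

Finally, if $\mathcal C$ is supported in $G_{d-1}$, then every link in $\mathcal C$ has its difference in $K(G_{d-1})$, so $\mathcal C\subseteq\mathcal Q_d$. Induction and closure give $\mathcal Q_*\subseteq\mathcal Q_\infty$. ∎

This proof also shows how to decide the cases of Theorem 1 with polynomially many linear programs. Supports of polytopes, hulls, and intersections with $\mathcal B_{ij}$ can all be computed in that way. The set $\mathcal C$ meets $\mathcal B_{ij}$ exactly when $\mathcal Q_*\cap\mathcal B_{ij}$ is nonempty and its points of maximal support have hull $F$.

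*Proof of Lemma 2:* Choose $z_0\in\mathcal X$ of full support and, by convexity, $z_l\in\mathcal Q_l$ with support $G_l$. For $0\leq l<d$ and $w\in\{x^0,x\}$, put

$$t_l=\eta^{1-l/d}/d,\qquad w_l=w+\sum_{k\leq l}t_k(z_k-w)\in\mathcal X .$$

For $1\leq l<d$, both $z_l$ and $w$ lie in $\mathcal Q_l$. Hence $w_l-w_{l-1}=t_l(z_l-w)\in K(G_{l-1})$. Both $w_l$ and $w_{l-1}$ dominate $t_{l-1}z_{l-1}$. By (12), they are joined by $O(t_l/t_{l-1})=O(\eta^{-1/d})$ links.

The two final points $w_{d-1}$ differ by a multiple of $x-x^0\in K(G_{d-1})$, and both dominate $t_{d-1}z_{d-1}$. They are joined by $O(1/t_{d-1})=O(\eta^{-1/d})$ links. Take $a$ and $b$ to be the two points $w_0$.

For $x\in\mathcal Q_\infty$, choose $z\in\mathcal Q_\infty$ with support $G_\infty$, and let $w(t)=w+t(z-w)$. Since $z-w\in K(G_\infty)$, the bound (12) joins $w(t)$ to $w(\min(2t,1))$ by $O(1)$ links. Starting from $t=\eta$, both choices of $w$ reach $z$ in $O(\log(1/\eta))$ links. ∎

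## Appendix B
## Proof of Lemma 3

We begin with three tools, which are used again in Appendix C.

*Estimation.* Let $\hat r$ be the conditional type of the observations given the actions in a block. For a fixed state sequence, let $\bar x\in\mathcal X$ be the conditional type of the states given the actions. For a stationary attack $x$, let $\bar x=x$. In both cases the observations are independent, and $\mathbb E_\theta[\hat r]=W_\theta\bar x$. Hoeffding's inequality shows that $\omega\triangleq\|\hat r-W_\theta\bar x\|$ satisfies

$$\mathbb P_\theta\{\omega>t\}\leq ce^{-Nt^2/c},\qquad\mathbb E_\theta[\omega]\leq c/\sqrt N.\tag{13}$$

For each $h$, Alice computes a minimizer $\tilde x_h\in\mathcal X$ of $\|\hat r-W_hx\|$. Under hypothesis $h$,

$$\|\hat r-W_h\tilde x_h\|\leq\omega,\qquad\|P(\tilde x_h-\bar x)\|\leq c\omega\tag{14}$$

for each fixed linear map $P$ that vanishes on $K_h$, since such a map factors through $W_h$.

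*Wrong acceptance.* For a fixed state sequence and any conditional type $r$,

$$\mathbb P_\theta\{\hat r=r\}\leq\exp\Big(-\sum_uN_uD\big(r_u\|(W_\theta\bar x)_u\big)\Big).$$

Indeed, the product $\prod_kr_{u_k}(y_k)/(W_\theta\bar x)_{u_k}(y_k)$ has mean at most $1$, by the arithmetic–geometric mean inequality applied to each action. On $\{\hat r=r\}$ it equals the reciprocal of the bound.

Suppose that $A_h$ implies $\operatorname{dist}(\hat r,W_h\mathcal Q)\leq t$ for every $h$. Summing over the polynomially many types gives

$$e_N\leq\exp\big(-N(E_\lambda(\mathcal Q)-\zeta(t)-o(1))\big).\tag{15}$$

Here $\zeta$ is a modulus of continuity of $D(\cdot\|q)$, uniform over $q\geq p_{\min}$, so $\zeta(t)\to0$ as $t\to0$.

*Remark 3:* If $x^0\notin\mathcal B$, take $A_h=\{\|\hat r-W_hx^0\|\leq t\}$ with small $t$ and doubling blocks. By (10), (13), and (15), this achieves every exponent below $E(\{x^0\})>0$, with no guarantee on leakage. If $x^0\in\mathcal B$, then (7) excludes every test with $R<1/2$.

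*Measuring distances.* Let $G\supseteq\operatorname{supp}x^0$, and let $\Psi_G$ be the orthogonal projection onto $K(G)^\perp$. Each row of $\Psi_G$ is orthogonal to $K_h\cap\mathbb R^G$, and so belongs to $K_h^\perp+\mathbb R^{G^c}$. Dropping the second component of each row gives a matrix $\Psi_{G,h}$ that vanishes on $K_h$ and agrees with $\Psi_G$ on $\mathbb R^G$. Put

$$g_G(x)=\|\Psi_G(x-x^0)\|,\qquad g_{G,h}(x)=\|\Psi_{G,h}(x-x^0)\|.$$

For $x\in\mathcal X$, the construction and Hoffman's bound give

$$|g_{G,h}(x)-g_G(x)|\leq c\,x(G^c),\qquad\operatorname{dist}\big(x,\mathcal X\cap(x^0+K(G))\big)\leq c\,g_G(x).\tag{16}$$

These constants depend on neither $x^0$ nor $\lambda$.

Write $f_l=g_{G_{l-1}}$ and $f_{l,h}=g_{G_{l-1},h}$. Then $f_{1,h}=f_1$. Since $x(G_l^c)\leq\operatorname{dist}(x,\mathcal Q_l)$, we obtain

$$\operatorname{dist}(x,\mathcal Q_l)\leq cf_l(x),\qquad|f_{l+1,h}(x)-f_{l+1}(x)|\leq cf_l(x).\tag{17}$$

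Under $h$, Alice can estimate $f_{l+1,h}(\bar x)$. By (17), this quantity is nearly the same for all $h$ once $f_l(\bar x)$ is small. The screen checks these quantities in turn.

*A first statistic that leaks nothing.* Each row $\psi_\iota$ of $\Psi_{\mathcal I}$, $\iota\in\mathcal I$, lies in every $K_h^\perp$. It can therefore be written as

$$\psi_\iota(u,s)=\sum_yp_h^{u,s}(y)\,\chi_{\iota,h}(u,y).$$

Let $J>0$ bound all $|\chi_{\iota,h}|$. At each time $k$, Alice picks $\iota$ uniformly at random. She lets $\xi_{k,h}$ be the $\iota$th unit vector multiplied by $\pm J|\mathcal I|$, choosing the plus sign with probability $(1+\chi_{\iota,h}(u_k,y_k)/J)/2$. Define

$$Z_h=\Big\|\sum_k\xi_{k,h}/N_{u_k}-\Psi_{\mathcal I}x^0\Big\|.$$

Under hypothesis $h$, given $s_k$ and $\iota$, the plus sign has probability $(1+\psi_\iota(u_k,s_k)/J)/2$. Consequently, for a fixed state sequence, *the law of $Z_h$ under $h$ does not depend on $h$*. The sum has mean $\Psi_{\mathcal I}\bar x$ under $h$, so $|Z_h-f_1(\bar x)|$ also satisfies the bounds (13).

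*The screen.* Fix a small $\rho>0$ and a large $B\geq1$. If $d=0$, let $a_1=\rho$. If $d\geq1$, let $a_1<\cdots<a_{d+1}$ be the geometric progression from $B/\sqrt N$ to $\rho$. For $2\leq l\leq d+1$, draw independent thresholds $T_l$ uniformly from $[a_l,2a_l]$.

The event $A_h$ requires the comparisons

$$Z_h\leq a_1,\qquad f_{l,h}(\tilde x_h)\leq T_l\quad(2\leq l\leq d+1),\tag{18}$$

together with the safeguards

$$\|\hat r-W_h\tilde x_h\|\leq\rho,\qquad f_1(\tilde x_h)\leq2\rho.\tag{19}$$

*Bound on $e_N$.* On $A_h$, induction with (17) gives $f_l(\tilde x_h)\leq c\rho$ for all $l\leq d+1$. Hence $\operatorname{dist}(\hat r,W_h\mathcal Q_{d+1})\leq c\rho$. For small $\rho$, the bound follows from (15).

*Bound on $\nu_N$.* Every $f_{l,h}$ vanishes at $x^0$. By (13), (14), and Markov's inequality, $\nu_N\leq c/B+o(1)$. This is at most $\gamma/4$ for large $B$ and $N$.

*Bound on $b_N$.* Fix a state sequence. Under $h$, both $Z_h$ and $f_1(\tilde x_h)$ concentrate around $f_1(\bar x)$. The probability that (18) holds while (19) fails is thus at most $ce^{-N\rho^2/c}$. It suffices to compare the probabilities of (18) under $i$ and $j$. If $d=0$, they are equal.

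Let $d\geq1$. Couple the experiments under $i$ and $j$ so that $Z_i=Z_j\triangleq Z$. Use common thresholds, independent of everything else. Put

$$X=|Z-f_1(\bar x)|+\sum_{h\in\{i,j\}}\sum_{l=2}^{d+1}|f_{l,h}(\tilde x_h)-f_{l,h}(\bar x)|,$$

where $\tilde x_h$ is computed in the experiment under $h$. Then $\mathbb E[X]\leq c/\sqrt N\leq ca_1$.

If (18) holds in only one experiment, there is an $l\geq2$ such that all earlier comparisons pass in both and $T_l$ separates the two statistics. By (17) and induction, passing the earlier comparisons implies $f_k(\bar x)\leq c(a_k+X)$ for $k<l$. Applying (17) once more gives

$$|f_{l,i}(\tilde x_i)-f_{l,j}(\tilde x_j)|\leq c(a_{l-1}+X).$$

The threshold $T_l$ is independent of the statistics and of the earlier thresholds, and its density is $1/a_l$. This event therefore has probability at most

$$c\,\frac{a_{l-1}+\mathbb E[X]}{a_l}\leq c\Big(\frac{B}{\rho\sqrt N}\Big)^{1/d}.$$

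Summing over $l$ gives $b_N=O(N^{-1/(2d)})$. ∎

## Appendix C
## Proofs of Lemmas 4 and 5

*Proof of Lemma 4:* For sealed $G$ and $x\in\mathcal X$, the vectors in (6) satisfy

$$x(G^c)/c\leq\langle\varphi_{G,h},x\rangle\leq c\,x(G^c).\tag{20}$$

Alice can thus estimate the mass off $G$ up to a factor that depends on the hypothesis. She hides this factor by randomizing her thresholds on a logarithmic scale.

Draw three independent thresholds:

- $T_1=N^{-U_1}$, with $U_1$ uniform on $[0.3,0.4]$;
- $T_2$ uniform on $[N^{-0.2},2N^{-0.2}]$;
- $T_3=N^{-U_3}$, with $U_3$ uniform on $[0.05,0.1]$.

The event $A_h$ requires the safeguard $\|\hat r-W_h\tilde x_h\|\leq N^{-0.2}$ and the comparisons

$$\langle\varphi_{F,h},\tilde x_h\rangle\leq T_1,\qquad g_{F,h}(\tilde x_h)\leq T_2,\tag{21}$$

$$\langle\varphi_{G,h},\tilde x_h\rangle\geq T_3\quad\text{for all sealed }G\subsetneq F.\tag{22}$$

Call a block *typical* if $\omega\leq N^{-0.45}$. By (13), this fails with probability $e^{-\Omega(N^{0.1})}$. By (14), on a typical block under $h$ the safeguard holds, and each statistic is within $cN^{-0.45}$ of its value at $\bar x$.

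*Bound on $\nu_N$.* At $x^0$, the statistics in (21) vanish. Those in (22) are positive constants, by the minimality of $F$. For large $N$, the event $A_h$ therefore occurs on every typical nominal block under $h$.

*Bound on $b_N$.* Fix a state sequence, and run the experiments under $i$ and $j$ with common thresholds. We may assume that both blocks are typical.

Suppose $T\in\{T_1,T_3\}$ separates the two statistics associated with a sealed set $G$. Their estimation errors are below $T/2$ for large $N$, so (20) implies

$$\bar x(G^c)/(2c)\leq T\leq2c\,\bar x(G^c).$$

This confines $\log T$ to a deterministic interval of bounded length, which has probability $O(1/\log N)$. There are finitely many sealed sets.

If the first comparison in (21) passes, then $\bar x(F^c)\leq cN^{-0.3}$. By (16), the two statistics compared with $T_2$ then differ by at most $cN^{-0.3}$. They are separated with probability $O(N^{-0.1})$. Hence $b_N=O(1/\log N)$.

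*Bounds on $e_N$.* On $A_h$, Lemma 1, (16), and (20) give

$$\operatorname{dist}(\tilde x_h,\mathcal Q_*)\leq cN^{-0.2},\qquad\tilde x_h(G^c)\geq N^{-0.1}/c\quad\text{for all sealed }G\subsetneq F.\tag{23}$$

The first bound on $e_N$ follows from the safeguard and (15).

Now assume $\mathcal C\cap\mathcal B=\emptyset$. Suppose that $A_h$ occurs on a typical block under some $\theta\neq h$. Then $\|W_h\tilde x_h-W_\theta\bar x\|\leq2N^{-0.2}$. The pair $(\tilde x_h,\bar x)$ thus violates the constraints of the polytope

$$\{(x,x')\in\mathcal Q_*\times\mathcal X:W_hx=W_\theta x'\}$$

by $O(N^{-0.2})$. If the polytope is empty, compactness rules this out for large $N$.

Otherwise, Hoffman's bound gives $x\in\mathcal Q_*\cap\mathcal B$ with $\|x-\tilde x_h\|\leq cN^{-0.2}$. By (23), for large $N$ we have $x(G^c)>0$ for every sealed $G\subsetneq F$. Lemma 1 then puts $x$ in $\mathcal C$, a contradiction. Wrong acceptance therefore requires an atypical block, and $e_N\leq e^{-\Omega(N^{0.1})}$. ∎

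*Proof of Lemma 5:* Use the preceding screen with $z$ in place of $x^0$, so that $F$ is the hull of $z$. Omit (22). Draw $T_2$ uniformly from $[\rho,2\rho]$ for the pilot screen, and from $[4\rho,8\rho]$ for the main screen. The proof that $b_N=O(1/\log N)$ is unchanged, except that $T_2$ now separates the statistics with probability $O(N^{-0.3})$.

For large $N$, the event $A_h$ implies $\operatorname{dist}(\hat r,W_h\mathcal Q_*(z))\leq c\rho$, with $c$ independent of $z$ and $\lambda$. Choose $\lambda$ of full support with $E_\lambda(\mathcal Q_*(z))\geq E_z/(1+\gamma/2)$. Since $E_z\geq\gamma$, one sufficiently small $\rho$ serves all $z\in\mathcal X_\gamma$ in (15), and gives the stated bound on $e_N$.

Let $x\in\mathcal X_\gamma$, and consider a typical block with no wrong acceptance. If $x$ is not supported in $F$, then $x(F^c)\geq\gamma$ and the pilot screen rejects. Otherwise $g_{F,h}(x)=g_F(x)$ for all $h$. The pilot screen then rejects if $g_F(x)>3\rho$, and the main screen accepts if $g_F(x)\leq3\rho$. This proves property 1.

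Choose $\rho'$ so that $\|x-z\|\leq\rho'$ implies $g_F(x)\leq\rho/2$. One value suffices, because there are finitely many sets $F$. Under the conditions of property 2, both screens then accept on typical blocks. ∎
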